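# Counting the rows needed to extract an eigenvector from a snapshot matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Snapshot methods look for an eigenvector of a new matrix $A\in\mathbb C^{n\times n}$ in the span of $r$ earlier eigenvectors. The method of [F. Hrobat and Y. Nakatsukasa, arXiv, 2026] does so from $O(r)$ rows of $A$, chosen in advance. We determine how many rows any randomized method needs in the worst case, when $r\ge2$ and $n/r$ is large. Suppose that $\|A\|$ is at most a sufficiently large constant, and that a fixed polynomial of degree $t\ge2$, such as $t$ steps of the power method, damps the complement of the eigenvector by a constant factor. Then $r^{1/t}n^{1-1/t}$ adaptively chosen rows are necessary and sufficient, up to logarithmic factors. With fewer than $t$ rounds of reading, $\Omega(n)$ rows are necessary. Both lower bounds hold even if the span contains the eigenvector exactly. For Hermitian matrices of norm at most one, and small $\tau$ and $\gamma$, we give two bounds that are sharp up to absolute constants. Telling an exact eigenpair from one with residual at least $\tau$ takes $\Theta(\min\{n,\sqrt n/\tau\})$ rows, even for a well separated largest eigenvalue. Finding a simple null vector that lies in the span, with spectral gap $\gamma$, takes $\Theta(\min\{n,\sqrt{nr}/\gamma\})$ rows.

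## 1. Introduction

Given a family of matrices $A(p)\in\mathbb C^{n\times n}$, one often needs a solution of
$$A(p)x(p)=\lambda(p)x(p)$$
for many values of $p$. A reduced order model solves this problem at $r\ll n$ snapshot points and forms an orthonormal basis $Q$ of the resulting eigenvectors. At a new value $p_*$ it searches only in $\operatorname{span}(Q)$. For analytic families this subspace can be very accurate. This was shown by Guido, Kressner and Ricci [7] for linear systems and by Hrobat and Nakatsukasa [9] for eigenvalue problems.

The remaining expense is access to $A=A(p_*)$. Building on [11], the algorithm `SubApSnapEig` of [9] selects $O(r)$ rows from $Q$ alone. If $S$ is the corresponding subsampling matrix, it returns an eigenpair obtained from
$$\widehat M=\operatorname{argmin}_{M}\|S(AQ-QM)\|_F .$$
Subsampling increases the least-squares residual by a factor that does not depend on $A$ [9, §3.2], which motivates keeping the same rows for all $p$. These rows also provide a rough residual estimate, used to decide when the snapshots should be updated [9, §5.1].

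The resulting error bound involves $\|(I-QQ^*)AQ\|_F$, so it is informative when the whole subspace is nearly invariant. The approximation theory, however, only places one eigenvector near the subspace. It is natural to ask whether better rows, or a better use of them, would give a guarantee under this weaker information.

In this work we show that in general no method reading $O(r)$ rows has such a guarantee, and we find the number of rows that does. The table summarizes the results, for $r\ge 2$, large $n/r$, and small $\tau$ and $\gamma$.

| Task | Matrices | Rows |
|---|---|---|
| Extract the eigenvector | Assumption 2.1: fixed filter of degree $t\ge2$, large constant bound on $\Vert A\Vert$ | $r^{1/t}n^{1-1/t}$, up to logarithms |
| The same, in fewer than $t$ rounds | The same | $\Theta(n)$ |
| Tell residual $0$ from residual $\ge\tau$ | Hermitian, $\Vert A\Vert\le1$ | $\Theta(\min\{n,\sqrt n/\tau\})$ |
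| Extract a simple null vector lying in the span | Hermitian, $\Vert A\Vert\le1$, gap $\gamma$ | $\Theta(\min\{n,\sqrt{nr}/\gamma\})$ |

All the lower bounds come from one obstruction. A wrong vector can satisfy the eigenvalue equation exactly in all but a few rows, and these rows can be hard to locate. Our lower bounds for extraction do not cover the algebraically largest or smallest eigenvalue of a Hermitian matrix. The lower bound for residuals does.

Section 2 states the assumption and two reductions. Section 3 proves the main lower bound and realizes it by snapshots of an entire matrix family. Section 4 gives the matching algorithm, and Section 5 treats residuals. Section 6 discusses earlier work. Section 7 treats interior eigenvalues of Hermitian matrices.

#### Terminology

- An *algorithm* knows $Q$ and learns about $A$ only by reading entire rows. It may be randomized and adaptive, and computation is free. It *reads $s$ rows* if it never reads more than $s$.
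- A *round* is a batch of rows chosen before any of them is seen. The online phase of `SubApSnapEig`, without updates, has one round.
- Two random matrices are *$s$-indistinguishable* if, for every algorithm reading $s$ rows, their acceptance probabilities differ by at most $1/10$.
- $\|\cdot\|$ is the Euclidean or spectral norm, $[m]=\{1,\dots,m\}$, and $\mathbf 1$ is the vector of ones.

## 2. Polynomial filters for eigenvalue problems

We measure the difficulty of isolating an eigenvector by the degree of a polynomial that isolates it. Fix a polynomial $f(z)=\sum_{i=0}^tf_iz^i$ of degree $t\ge2$, and numbers $L\ge1$ and $0<q<1$. All three are known to the algorithm.

**Assumption 2.1.** We have $\|A\|\le L$, and $A$ has an eigenpair $(\lambda,x)$ with $\|x\|=1$ such that
$$|f(\lambda)|\ge1,\qquad \|(I-xx^*)f(A)\|\le q .$$

Let $A_{22}$ be the compression of $A$ to $x^\perp$. Then $\|f(A_{22})\|\le q$, so $\lambda$ is simple and uniquely determined. Moreover $\|(A_{22}-\lambda I)^{-1}\|$ is bounded in terms of $f,L,q$, because $A_{22}-\lambda I$ is a factor of $f(A_{22})-f(\lambda)I$. The eigenpair is therefore well conditioned, uniformly in $n$. For $f(z)=z^t$, it is the dominant eigenpair.

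We first construct two matrices that differ in a few rows, such that the filter keeps an eigenvector of one and nearly annihilates the other. Let $\omega_1,\dots,\omega_t$ be the roots of $f$, and choose $\lambda$ with $f(\lambda)=1$. Divide $\mathbb C^{tm}$ into $t$ *layers* of dimension $m$. Let $v=\mathbf 1/\sqrt m$, and let $\bar v$ be $v$ placed in layer $t$. Given $B_1,\dots,B_{t-1}\in\mathbb R^{m\times m}$, define
$$N=\begin{bmatrix}\omega_1I\\B_1&\omega_2I\\&\ddots&\ddots\\&&B_{t-1}&\omega_tI\end{bmatrix},\qquad A^+=N+(\lambda-\omega_t)\bar v\bar v^* .\tag{2.1}$$

**Lemma 2.2.** *Suppose that $\|B_l\|\le3$ for all $l$. Let $w\in\mathbb R^m$ be a unit vector such that $y=B_{t-1}\cdots B_1w$ satisfies*
$$v^Ty\ge\beta,\qquad\|(I-vv^T)y\|\le\delta\beta,\tag{2.2}$$
*where $0<\beta\le1$. Then there is a matrix $A^-$ that differs from $A^+$ only in the rows of layer $1$ indexed by the support of $w$, and*
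$$A^+\bar v=\lambda\bar v,\qquad(I-\bar v\bar v^*)f(A^+)=0,\qquad\|f(A^-)\|\le C_f\delta,\qquad\|A^\pm\|\le C_f/\beta,$$
*where $C_f\ge1$ depends only on $f$.*

*Proof.* The matrix $N-\omega_lI$ maps layers $l,\dots,t$ into layers $l+1,\dots,t$, so $f(N)=0$. The line through $\bar v$ is invariant under $N$ and $A^+$, and it contains the range of $A^+-N$. Hence $f(A^+)=\bar v\ell^*$ for a vector $\ell$ whose norm is bounded in terms of $f$. Since $A^+\bar v=\lambda\bar v$ and $A^+$ commutes with $f(A^+)$, we have $\ell^*A^+=\lambda\ell^*$.

Let $\bar w$ be $w$ placed in layer $1$, and let $\bar y$ be $y$ placed in layer $t$. On layer $t$ the matrix $f(A^+)$ acts as $\bar v\bar v^*$, so $\ell^*\bar y=v^Ty$. Put $g(z)=f(z)/(z-\omega_t)$. Applying the factors of $g$ in order gives $g(A^+)\bar w=f_t\bar y$. Multiplying by $\ell^*$ gives $\ell^*\bar w=(\lambda-\omega_t)f_t\,v^Ty$.

We now use Wielandt deflation [17, Ch. 4]:
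$$A^-=A^++E,\qquad E=-\frac{\bar w\ell^*}{f_t\,v^Ty}.$$
Then $\ell^*A^-=\omega_t\ell^*$, and so $EA^-=\omega_tE$. Inserting this in
$$(A^-)^j-(A^+)^j=\sum_{i<j}(A^+)^{j-1-i}E(A^-)^i$$
yields
$$f(A^-)=f(A^+)+g(A^+)E=\Big(\bar v-\frac{\bar y}{v^Ty}\Big)\ell^*.\tag{2.3}$$
The bounds follow from (2.2). ∎

The dependence on $r$ comes from a direct sum. Let $A^+$ and $A^-$ be any two random square matrices of equal size, and let $\bar v$ be a fixed unit vector. For $i\in[r]$, let $A^{(i)}$ be block diagonal with $r$ independent blocks, where block $i$ is distributed as $A^+$ and the others as $A^-$. A fixed padding block may be appended. Let $v_i$ be $\bar v$ placed in block $i$, and put $Q=[v_1,\dots,v_r]$.

**Lemma 2.3.** *Let $r\ge2$, and let $A^+$ and $A^-$ be $s_0$-indistinguishable. Suppose that, for each $i$, an algorithm run on $A^{(i)}$ returns a vector at angle less than $\pi/4$ from $v_i$ with probability at least $3/4$. Then it reads at least $rs_0/7$ rows. The same holds if all algorithms are limited to a given number of rounds.*

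*Proof.* Suppose that the algorithm reads $s$ rows. Let $F_i$ be the event that it reads at most $s_0$ rows of block $i$ and its output is not at angle less than $\pi/4$ from $v_i$. Let $\mathbb P_0$ refer to the input in which all $r$ blocks are distributed as $A^-$. An output is this close to at most one $v_i$, and at most $s/s_0$ blocks receive more than $s_0$ reads. Thus
$$\sum_i\mathbb P_0(F_i)\ge r-1-s/s_0 .$$

The event $F_i$ can be decided from $s_0$ rows of block $i$: simulate the other blocks, and stop before exceeding the budget. On $A^{(i)}$ it has probability at most $1/4$, so $\mathbb P_0(F_i)\le0.35$. Therefore $s/s_0\ge0.65r-1\ge r/7$. ∎

## 3. Theoretical results

### 3.1. Theoretical results on locating a hidden support

We need matrices $B_l$ that carry a sparse vector $w$ to $v$ without revealing its support. We adapt a distribution of Tal [20] by giving it a sparse source.

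Throughout this subsection $m$ is large in terms of $t$, and
$$h=t-1,\qquad k=\lfloor m^{1/t}\rfloor,\qquad\nu=\log m .$$
We write $\|F\|_\nu=(\mathbb E|F|^\nu)^{1/\nu}$, and $C_0$ is a sufficiently large absolute constant.

Fix an orthogonal matrix $U\in\mathbb R^{m\times m}$ such that, for every $d$,
$$\|U_{S',S}\|^2\le C_0d\nu/m\qquad\text{whenever }|S|,|S'|\le d.\tag{3.1}$$
Such a matrix exists. Indeed, for Haar distributed $U$ and unit vectors $a,b$, we have $\mathbb P(|a^TUb|>u)\le2e^{-mu^2/2}$. A union bound over submatrices and $1/4$-nets shows that (3.1) fails with probability at most $\sum_{d\ge1}2(9m)^{2d}m^{-C_0d/8}<1$.

Draw the following objects independently:

- a uniformly random $k$-subset $J\subset[m]$, whose normalized indicator is $w=\mathbf 1_J/\sqrt k$;
- a standard Gaussian matrix $G\in\mathbb R^{m\times m}$;
- standard Gaussian vectors $X_1,\dots,X_{h-1}\in\mathbb R^m$.

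Given these, let $\zeta_1\in\{\pm1\}^m$ have independent entries with means $\sin((Gw)_i)$. Define
$$\xi_l=\operatorname{sgn}(X_l),\qquad\zeta_{l+1}=\operatorname{sgn}(UX_l)\qquad(l<h),$$
and put $\xi_h=\mathbf 1$ and $z_{l,i}=\xi_{l,i}\zeta_{l,i}$. A *query* with label $(l,i)\in[h]\times[m]$ returns $z_{l,i}$. If $l=1$, it also returns row $i$ of $G$.

We begin with two moment bounds. The first is of the kind proved in [20].

**Lemma 3.1.**

*(i) If $l<h$, $|S|,|S'|\le d$ and $d\geq 1$, then*
$$\Big|\mathbb E\prod_{i\in S}\xi_{l,i}\prod_{i\in S'}\zeta_{l+1,i}\Big|^2\le(C_0d\nu/m)^{\max\{|S|,|S'|\}}.$$

*(ii) Let $j\in[m]$, and let $g_1,\dots,g_a\in\mathbb R^m$ be independent standard Gaussian vectors. Define*
$$M(g_1,\dots,g_a)=\mathbb E_J\Big[\prod_{\theta=1}^a\sin(g_\theta^Tw)\,\Big|\,j\in J\Big].$$
*Then $\|M\|_\nu^2\le\min\{1,C_0a\nu/k\}^a$.*

*Proof.* (i) The two products are functions of standard Gaussian vectors with cross-covariance $U_{S',S}$. Their Hermite components of different degrees are orthogonal. Those of degree $e$ are paired through $U_{S',S}^{\otimes e}$, so their correlation is at most $\|U_{S',S}\|^e$. Each product is odd in each of its variables, so only degrees $e\ge\max\{|S|,|S'|\}$ contribute. Now use Cauchy–Schwarz, $\|U_{S',S}\|\le1$ and (3.1).

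(ii) Since $|M|\le1$, we may assume $1\le a\le k/\nu$. Let $J,J'$ be independent $k$-subsets conditioned to contain $j$, and put $V=|J\cap J'|$. Standard Gaussians $X,X'$ with correlation $\rho$ satisfy $\mathbb E\sin X\sin X'=\mathrm e^{-1}\sinh\rho$. If $M_e$ is the Hermite component of $M$ of degree $e$, it follows that
$$\sum_e\rho^e\|M_e\|_2^2=\mathbb E\big[(\mathrm e^{-1}\sinh(\rho V/k))^a\big]\qquad(0\le\rho\le1).$$
The right side is entire in $\rho$, so the identity holds for all $\rho$.

Gaussian hypercontractivity [16, Ch. 11] states that $\|M\|_\nu^2\le\sum_e(\nu-1)^e\|M_e\|_2^2$. Using $\sinh u\le u\mathrm e^u$ and $a\nu\le k$, we obtain
$$\|M\|_\nu^2\le(\nu/k)^a\,\mathbb E[V^a\mathrm e^V]\le(\nu/k)^a\,a!\,\mathbb E\,\mathrm e^{2V}.$$
Finally, $\mathbb E\binom{V-1}{i}\le(k^2/m)^i/i!\le1/i!$. Expanding $(1+(\mathrm e^2-1))^{V-1}$ gives $\mathbb E\,\mathrm e^{2V}\le\exp(\mathrm e^2+1)$. ∎

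The next lemma handles adaptivity. It is a variant of the Fourier growth bound for decision trees, conjectured in [20] and proved by Sherstov, Storozhenko and Wu [19]. We need coefficients that may depend on the query times, so we give a proof.

**Lemma 3.2.** *Let $\sigma_1,\dots,\sigma_s$ be independent uniform signs. For each $\theta$, let $\iota_\theta$ be a label in a finite set $\mathcal I$, determined by $\sigma_1,\dots,\sigma_{\theta-1}$. For arbitrary functions $c_T:\mathcal I^T\to\mathbb R$,*
$$\Big\|\sum_{T\subset[s]}c_T\big((\iota_\theta)_{\theta\in T}\big)\prod_{\theta\in T}\sigma_\theta\Big\|_\nu^2\le\sum_{T\subset[s]}\big(\nu|\mathcal I|^{2/\nu}\big)^{|T|}\max c_T^2 .$$

*Proof.* We use induction on $s$, the case $s=0$ being trivial. Write the sum as $F=F'+\sigma_sF_{\iota_s}$, where $F'$ and the $F_\iota$, $\iota\in\mathcal I$, are sums of the same form in $s-1$ signs. Bonami's two-point inequality [16, Ch. 9] reads
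$$(\mathbb E_\sigma|a+\sigma b|^\nu)^{2/\nu}\le a^2+(\nu-1)b^2 .$$
Apply it to $\sigma_s$, and then apply Minkowski's inequality in $L^{\nu/2}$. Since $|F_{\iota_s}|^\nu\le\sum_\iota|F_\iota|^\nu$, we get
$$\|F\|_\nu^2\le\|F'\|_\nu^2+\nu\|F_{\iota_s}\|_\nu^2\le\|F'\|_\nu^2+\nu|\mathcal I|^{2/\nu}\max_\iota\|F_\iota\|_\nu^2 .$$
The induction hypothesis completes the proof. ∎

**Theorem 3.3.** *There is $c_1>0$ with the following property. Suppose that a procedure makes at most $s\le c_1m^{1-1/t}/\nu^2$ adaptive queries and then lists at most $s$ indices. The list meets $J$ with probability at most $4/\nu^2$.*

*Proof.* We may assume that the procedure is deterministic and makes exactly $s$ distinct queries. Append an independent standard Gaussian vector to each answer with $l\ge2$. The answer at time $\theta$ is then always a pair $(g_\theta,\sigma_\theta)$. Let $\mathbb P_0$ be the law under which all the $g_\theta$ are standard Gaussian, all the $\sigma_\theta$ are uniform, and all are independent.

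Given $J$ and the $X_l$, answers to distinct queries are independent. The density of the transcript with respect to $\mathbb P_0$ is therefore $\prod_\theta(1+\sigma_\theta b_\theta)$. Here, if the label at time $\theta$ is $(l,i)$,
$$b_\theta=\begin{cases}\xi_{1,i}\sin(g_\theta^Tw),&l=1,\\ \xi_{l,i}\zeta_{l,i},&l\ge2.\end{cases}$$
Let $\Lambda_j$ be the average of this density over the $X_l$ and over $J$ conditioned to contain $j$. Then
$$\mathbb P(\text{list meets }J)\le\frac km\,\mathbb E_0\sum_{j\in\text{list}}\Lambda_j\le\frac{sk}m\,\mathbb E_0\max_j\Lambda_j\le\frac{\mathrm e\,sk}m\max_j\|\Lambda_j\|_\nu ,\tag{3.2}$$
where we used $m^{1/\nu}=\mathrm e$.

Expand $\Lambda_j=\sum_Tc_T\prod_{\theta\in T}\sigma_\theta$. We have $c_\emptyset=1$, and we set $c_T=0$ on tuples with repeated labels. Fix $T$ with $|T|=d\ge1$ and distinct labels. Let $S_l$ be the set of $i$ for which $(l,i)$ occurs, and let $T_1\subset T$ be the set of times with $l=1$. By independence,
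$$c_T=M\big((g_\theta)_{\theta\in T_1}\big)\prod_{l<h}\mathbb E\Big[\prod_{i\in S_l}\xi_{l,i}\prod_{i\in S_{l+1}}\zeta_{l+1,i}\Big].$$

Put $\alpha=C_0d\nu/m\le1$ and $a(T_1)=\min\{|T_1|,d/h\}$. In each adjacent pair $S_l,S_{l+1}$, select the set whose index is farther from that of a smallest set. This shows that
$$\sum_{l<h}\max\{|S_l|,|S_{l+1}|\}\ge d-\min_l|S_l|\ge d-a(T_1).$$
By Lemma 3.1(i),
$$\max_{\text{labels}}c_T^2\le\sum_{T_1\subset T}\alpha^{d-a(T_1)}M\big((g_\theta)_{\theta\in T_1}\big)^2 .$$
By Lemma 3.1(ii), the last factor has $L^{\nu/2}$ norm at most $\min\{1,\alpha m/k\}^{|T_1|}\le(\alpha m/k)^{a(T_1)}$. Consequently
$$\big\|\max c_T^2\big\|_{\nu/2}\le2^d\alpha^d(m/k)^{d/h}\le\big(4C_0d\nu\,m^{1/t-1}\big)^d .$$

Now apply Lemma 3.2 conditionally on all the $g_\theta$, with $|\mathcal I|=hm\le m^2$. Then use Minkowski's inequality in the $g_\theta$. Since $\binom sd\le(\mathrm es/d)^d$,
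$$\|\Lambda_j\|_\nu^2\le\sum_{d\ge0}\big(4\mathrm e^5C_0\,\nu^2s\,m^{1/t-1}\big)^d\le2$$
for $c_1=(8\mathrm e^5C_0)^{-1}$. By (3.2), the probability is at most $4sk/m\le4/\nu^2$. ∎

### 3.2. Theoretical results on row subsampling

We can now prove the main lower bound.

**Theorem 3.4.** *For every polynomial $f$ of degree $t\ge2$ there is $L_f$ such that, for all $L\ge L_f$ and $0<q<1$, the following holds with some $c=c(f,q)>0$.*

*Let $2\le r\le cn$. Suppose that an algorithm returns $\hat x$ with $\angle(\hat x,x)<\pi/4$, with probability at least $3/4$, whenever $A$ satisfies Assumption 2.1 and $x\in\operatorname{span}(Q)$. Then it reads at least*
$$c\,\frac{r^{1/t}\,n^{1-1/t}}{\log^2(n/r)}$$
*rows. If it uses fewer than $t$ rounds, it reads at least $cn$ rows.*

*Proof.* Set
$$\beta=\tfrac12\mathrm e^{-1/2}(2/\pi)^{t-2},\qquad L_f=C_f/\beta,\qquad\delta=q/C_f,\qquad b=\lceil4\delta^{-2}\beta^{-4}\rceil .$$
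Let $m$ be the largest multiple of $b$ with $rtm\le n$. It is large and comparable to $n/r$ if $c$ is small. With blocks from Lemma 2.2 and padding $\omega_1I$, the matrix $A^{(i)}$ satisfies Assumption 2.1 with $x=v_i$. By Lemma 2.3, it suffices to construct indistinguishable blocks.

**Case 1: any number of rounds.** Let $D_l=\operatorname{diag}(z_l)$, and put
$$\widetilde B_1=D_1G/\sqrt m,\qquad\widetilde B_l=D_lU\quad(2\le l\le h),\qquad\tilde y=\widetilde B_h\cdots\widetilde B_1w .$$
Then $\mathbb E\|\tilde y\|^2=1$. Regrouping the signs gives
$$\tilde y=H_{h-1}\cdots H_1\,\big(\operatorname{diag}(\zeta_1)Gw/\sqrt m\big),\qquad H_l=\operatorname{diag}(\zeta_{l+1})\,U\operatorname{diag}(\xi_l),$$
and these $h$ factors are independent. The last has mean $\mathrm e^{-1/2}v$, because $\mathbb E[X\sin X]=\mathrm e^{-1/2}$ for a standard Gaussian $X$. The arcsine formula for Gaussian signs gives
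$$\mathbb E(H_l)_{ij}=\tfrac2\pi U_{ij}\arcsin U_{ij}\ge\tfrac2\pi U_{ij}^2 .$$
The rows of $(U_{ij}^2)$ sum to one, so $\mathbb E\,v^T\tilde y\ge2\beta$. By Cauchy–Schwarz, $\mathbb P(v^T\tilde y\ge\beta)\ge\beta^2$.

Next we reduce the part of $\tilde y$ orthogonal to $v$. Independently partition $[m]$ uniformly at random into groups of size $b$, and let $\Pi$ be the orthogonal projector that averages within groups. Take $B_h=\Pi\widetilde B_h$ and $B_l=\widetilde B_l$ for $l<h$. Then $y=\Pi\tilde y$ and $v^Ty=v^T\tilde y$. By symmetry,
$$\mathbb E(\Pi-vv^T)=\frac{m/b-1}{m-1}(I-vv^T),$$
so $\mathbb E\|(I-vv^T)y\|^2\le1/b$. The second condition in (2.2) thus fails with probability at most $\beta^2/4$. Also $\mathbb P(\|G\|>3\sqrt m)\le\mathrm e^{-m/2}$. Hence the event $\mathcal E$ that all hypotheses of Lemma 2.2 hold has probability at least $\beta^2/2$. We draw the pair $(A^+,A^-)$ conditionally on $\mathcal E$.

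The matrix $A^+$ is defined by (2.1) whether or not $\mathcal E$ occurs. Given $\Pi$, each of its rows can be computed from at most $b$ queries. Run any algorithm reading
$$s_0=\frac{c_1m^{1-1/t}}{b\,\nu^2}$$
rows on $A^+$, and list the rows that it reads in layer $1$. By Theorem 3.3, the probability that the list meets $J$, conditionally on $\mathcal E$, is at most $8/(\beta\nu)^2\le1/10$. If the list misses $J$, the runs on $A^+$ and $A^-$ coincide. The blocks are therefore $s_0$-indistinguishable.

**Case 2: at most $t-1$ rounds.** We use pointer chasing. Choose $j_1,\dots,j_{t-1}$ independently and uniformly in $[m]$, and take
$$w=e_{j_1},\qquad B_l=e_{j_{l+1}}e_{j_l}^T\quad(l\le t-2),\qquad B_{t-1}=ve_{j_{t-1}}^T .$$
Then $y=v$, and $A^\pm$ differ only in row $j_1$ of layer $1$.

Run an algorithm reading $s_0$ rows on $A^+$. Call round $i$ *lucky* if it reads row $j_l$ of layer $l$ for some $l\le t-i$. If no earlier round is lucky, round $i$ asks for the same rows as it would with $B_1,\dots,B_{t-i}$ replaced by zero. In that modified run the requests are independent of $j_1,\dots,j_{t-i}$. So round $i$ is the first lucky round with probability at most $s_0/m$.

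Any of the first $t-1$ rounds that reads row $j_1$ of layer $1$ is lucky. Thus the blocks are $m/(10t)$-indistinguishable for algorithms with at most $t-1$ rounds. ∎

Note that the full product $AQ$ solves these instances at once. Each wrong column of $Q$ has a nonzero residual, but that residual is confined to the hidden rows.

For the dominant eigenvalue, the instances arise from actual snapshots of a family satisfying the analyticity and gap assumption of [9, §2] on every Bernstein ellipse.

**Theorem 3.5.** *Let $f(z)=z^t$ and $\lambda=1$, and let $A$, $Q$, $x$ be any instance from the preceding proof. For any distinct $p_1,\dots,p_r,p_*\in[-1,1]$ there is an entire matrix function $A(p)$ with the following properties.*

- *$A(p_*)=A$, and $A(p_j)=v_jv_j^T$ for $j\in[r]$.*
- *For all $p\in\mathbb C$ the spectrum is $\{0,1\}$, the eigenvalue $1$ is simple, and its eigenvector lies in $\operatorname{span}(Q)$.*
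- *For all real $p$, Assumption 2.1 holds.*

*Thus $Q$ is the snapshot matrix, and both lower bounds persist for algorithms that know every $A(p_j)$ in full.*

*Proof.* The instances are real. The matrix in (2.3) has square zero, so $A^-$ is nilpotent, and so is the compression $A_{22}$ of $A$ to $x^\perp$. Let $\mathcal L_1,\dots,\mathcal L_r,\mathcal L_*$ be the Lagrange polynomials of the $r+1$ points. Define
$$R(p)=\exp\Big(\frac\pi2\sum_j\mathcal L_j(p)(v_jx^T-xv_j^T)\Big),\qquad\alpha(p)=\sin^2\Big(\frac\pi2\mathcal L_*(p)\Big),$$
$$A(p)=R(p)\big[(1-\alpha(p))xx^T+\alpha(p)A\big]R(p)^{-1}.$$
We have $R(p_*)=I$ and $R(p_j)x=v_j$, and $R(p)$ preserves $\operatorname{span}(Q)$. With respect to $x$ and $x^\perp$, the matrix in brackets is block triangular with diagonal blocks $1$ and $\alpha(p)A_{22}$. For real $p$, the matrix $R(p)$ is orthogonal and $0\le\alpha(p)\le1$. All three properties follow. ∎

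The family depends on $r$, as does its growth off the real axis. Theorem 3.5 therefore does not conflict with the convergence results of [9], which fix the family and let $r$ grow.

## 4. Main algorithm

We now show that the exponents and the number of rounds in Theorem 3.4 are optimal. For $Z\in\mathbb C^{n\times r}$, draw $j_1,\dots,j_s$ independently with probabilities $\pi_j=\|e_j^TZ\|^2/\|Z\|_F^2$, and put
$$\Phi(Z)=\frac1s\sum_{i=1}^s\frac{e_{j_i}e_{j_i}^TZ}{\pi_{j_i}},\qquad\Phi(0)=0 .$$
Then $\mathbb E\Phi(Z)=Z$. Computing second moments gives
$$\mathbb E\|(\Phi(Z)-Z)^*u\|^2\le\frac{\|Z\|_F^2\|u\|^2}s,\qquad\mathbb E\|\Phi(Z)\|_F^2\le\Big(1+\frac ns\Big)\|Z\|_F^2 .\tag{4.1}$$

A *sketch* is the sequence $Y_0=\Phi(Q)$ and $Y_l=\Phi(A^*Y_{l-1})$ for $1\le l<t$. This is a block form of the estimator of Bravyi, Gosset, Grier and Schaeffer [3]. The product $Y_l^*A$ needs $s$ rows of $A$, which are read in round $l+1$.

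Define polynomials $g_l$ by $f(z)-f(\mu)=\sum_{l<t}g_l(\mu)z^l(z-\mu)$. We estimate $M=Q^*f(A)Q$ by
$$\widehat M(\mu)=f(\mu)I+\sum_{l<t}g_l(\mu)\,Y_l^*(A-\mu I)Q .$$
The shift $\mu$ makes the sampling error proportional to the current residual, much as the local energy does in variational Monte Carlo.

**Algorithm 4.1.** The input is $Q$, $f$ and integers $s,K$.

1. Draw $2K$ independent sketches in parallel, in $t$ rounds.
2. Using the first $K$ sketches, let $y$ be a leading left singular vector of $\widehat M_K(0)\cdots\widehat M_1(0)$.
3. For each remaining sketch in turn, set
$$\mu=\frac{y^*Y_0^*AQy}{y^*Y_0^*Qy},\qquad y\leftarrow\frac{\widehat M(\mu)y}{\|\widehat M(\mu)y\|}.$$
4. Return $(\hat\lambda,\hat x)=(\mu,Qy)$.

**Theorem 4.2.** *There is $C=C(f,L,q)$ with the following property. Let $0<\varepsilon\le1/2$ be given, let $A$ satisfy Assumption 2.1, and let $\|(I-QQ^*)x\|\le\varepsilon$. Then*
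$$C\,r^{1/t}n^{1-1/t}\log^{1+1/t}(r/\varepsilon)$$
*rows, read in $t$ rounds, suffice to compute $(\hat\lambda,\hat x)$ such that, with probability at least $3/4$,*
$$|\hat\lambda-\lambda|+\sin\angle(\hat x,x)\le C\varepsilon .$$

*Proof.* We choose a small constant $\delta\le 1$, then small constants $\eta$ and $\varepsilon_0$, and finally large constants $C_1$ and $C_2$. In the error estimates, $C$ denotes constants that depend on $f,L,q$ but not on these choices. If $\varepsilon>\varepsilon_0$, the output $(0,Qe_1)$ suffices. Otherwise take
$$K=\lceil C_1\log(r/\varepsilon)\rceil,\qquad s=\lceil C_2(Kr)^{1/t}n^{1-1/t}\rceil .$$
If $s>n$, read all of $A$. Otherwise run Algorithm 4.1, which reads at most $2Kts$ rows.

*Sampling error.* Put $E_l=Y_l^*-Q^*A^l$, $Z_0=Q$ and $Z_i=A^*Y_{i-1}$. Then $E_l=\sum_{i\le l}(Y_i-Z_i)^*A^{l-i}$ is a sum of martingale differences. By (4.1), every fixed matrix $V$ satisfies
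$$\mathbb E\|E_lV\|_F^2\le t\,2^tL^{2t}\,\frac{rn^{t-1}}{s^t}\,\|V\|_F^2 .$$
For each sketch we shall use the inequalities
$$\|E_lV\|_F\le\eta\|V\|_F\qquad(l<t)\tag{4.2}$$
for only two matrices $V$, both determined by the preceding sketches. By Markov's inequality and a union bound, they all hold with probability at least $3/4$ when $C_2$ is large. We work on this event, and note that
$$\widehat M(\mu)-M=\sum_{l<t}g_l(\mu)E_l(A-\mu I)Q.\tag{4.3}$$

*The reduced matrix.* Let $y_*=Q^*x/\|Q^*x\|$ and $P=I-y_*y_*^*$. Then $\|Qy_*-x\|\le2\varepsilon$. Since $PQ^*x=0$, Assumption 2.1 gives $\|PM\|\le q$. The matrix $M_0=MP+f(\lambda)y_*y_*^*$ satisfies $\|M-M_0\|\le C\varepsilon$. Its eigenvalue $f(\lambda)$ has the left eigenvector
$$\ell^*=y_*^*+y_*^*MP\,(f(\lambda)I-PMP)^{-1},$$
with $\ell^*y_*=1$ and $\|\ell\|\le C$. For a matrix or vector $W$, put $a(W)=\|\ell^*W\|$ and $b(W)=\|PW\|_F$. Then
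$$a(M_0W)\ge a(W),\qquad b(M_0W)\le q\,b(W),\qquad\|W\|_F\le C\big(a(W)+b(W)\big).\tag{4.4}$$
The last inequality follows from $W=y_*\ell^*W+(I-y_*\ell^*)PW$.

*Step 2.* Let $W_0=I$ and $W_i=\widehat M_i(0)W_{i-1}$. Use (4.2) with $V=AQW_{i-1}$ and $V=AQW_{i-1}y_*$. By (4.3) and (4.4), consecutive terms of either sequence $W_i$ or $W_iy_*$ satisfy
$$a'\ge a-\kappa(a+b),\qquad b'\le qb+\kappa(a+b),\qquad\kappa=C(\eta+\varepsilon_0).$$
Arrange that $\kappa\le\delta(1-q)/8$. Put $q_1=(1+3q)/4$, $q_2=(1+q)/2$ and $\psi=\delta a-b$. Then $\psi'\ge q_2\psi$ always, and $b'\le q_1b$ whenever $\psi<0$.

Since $\psi(y_*)=\delta$, we have $a(W_K)\ge a(W_Ky_*)\ge q_2^K$. If $\psi(W_K)<0$, then $\psi(W_i)<0$ for all $i\le K$, and hence
$$\delta q_2^K\le\delta\,a(W_K)<b(W_K)\le q_1^K\sqrt r .$$
This is impossible when $C_1$ is large. Therefore $b(W_K)\le\delta a(W_K)\le C\delta\|W_K\|$, and a leading left singular vector $y$ has $b(y)\le C\delta$. For small $\delta$, (4.4) gives $b(y)\le a(y)$.

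*Step 3.* Let $y$ be a unit vector with $\vartheta=b(y)/a(y)\le1$, so that $a(y)\ge1/C$. Put $u=Qy$ and $\rho=\|(A-\lambda I)u\|$. Then $\rho\le C(b(y)+\varepsilon)$. Using (4.2) with $V=u$ and $V=(A-\lambda I)u$, we get
$$|\mu-\lambda|\le\frac{1+\eta}{1-\eta}\,\rho\le3\rho,\qquad\|E_l(A-\mu I)u\|\le4\eta\rho .$$
In particular $\mu$ is bounded, and (4.3) gives $\|\widehat M(\mu)y-M_0y\|\le C(\eta\vartheta+\varepsilon)a(y)$. For small $\eta$ and $\varepsilon_0$, the next iterate satisfies
$$\vartheta'\le\frac{q\vartheta+C(\eta\vartheta+\varepsilon)}{1-C(\eta+\varepsilon)}\le q_2\vartheta+C\varepsilon\le1 .$$
For large $C_1$, the last two iterates therefore have $b(y)\le C\varepsilon$. This bounds both $|\hat\lambda-\lambda|$ and $\sin\angle(\hat x,x)$. ∎

## 5. Residual estimation

Deciding whether to update the snapshots requires a check of the computed eigenpair. In this section $A$ is Hermitian, so each row also reveals a column. A first sample of columns can then indicate which rows to read next.

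**Lemma 5.1.** *Let $A$ be Hermitian with $\|A\|\le1$, let $Q$ have $r$ orthonormal columns, and put $W=AQ$. Two rounds of $s\le n$ rows each produce a diagonal matrix $D\succeq0$, supported on rows that were read, such that every fixed matrix $F$ satisfies*
$$\mathbb E\|W^*(D-I)F\|_F\le\frac{\sqrt{6nr}}s\,\|F\|_F .$$

*Proof.* Subscripts denote rows. In the first round compute $\widehat W=A\Phi(Q)$. By (4.1), the error $E=\widehat W-W$ has mean zero and $\mathbb E\|E_j\|^2\le r/s$. In the second round draw $j_1,\dots,j_s$ independently with probabilities
$$\pi_j=\frac{\|\widehat W_j\|^2+r/s}{Z},\qquad Z=\|\widehat W\|_F^2+\frac{nr}s .$$
Read these rows and put $D=s^{-1}\sum_ie_{j_i}e_{j_i}^T/\pi_{j_i}$.

By Cauchy–Schwarz,
$$\|W_j\|^2\le\big(\|\widehat W_j\|^2+r/s\big)\big(1+s\|E_j\|^2/r\big).$$
Conditionally on the first round, the mean of $\|W^*(D-I)F\|_F^2$ is therefore at most
$$\frac1s\sum_j\frac{\|W_j\|^2\|F_j\|^2}{\pi_j}\le\frac{ZV}s,\qquad V=\sum_j\|F_j\|^2\big(1+s\|E_j\|^2/r\big).$$
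We have $\mathbb EZ\le r+2nr/s\le3nr/s$ and $\mathbb EV\le2\|F\|_F^2$. The claim follows from $\mathbb E\sqrt{ZV}\le\sqrt{\mathbb EZ\,\mathbb EV}$. ∎

For the lower bound we hide a few isolated vertices in a sparse graph. Let $H\in\mathbb R^{2m\times2m}$ be the biadjacency matrix of a $d$-regular bipartite multigraph with
$$\Big\|H-\frac d{2m}\mathbf 1\mathbf 1^T\Big\|\le2\sqrt d .$$
For $d\le4$ any such multigraph will do. For larger $d$ we use the theorem of Marcus, Spielman and Srivastava [13]: for every $d\ge3$ and every even number of vertices, there is a $d$-regular bipartite multigraph whose nontrivial eigenvalues have modulus at most $2\sqrt{d-1}$.

Call the column indices of $H$ *slots*, and let $\varphi:[m]\to[2m]$ be a uniformly random injection. For $J\subset[m]$, define $B_J\in\mathbb R^{2m\times m}$ by
$$B_Je_j=\frac1{\sqrt d}\Big(He_{\varphi(j)}-\frac d{2m}\mathbf 1\Big)\quad(j\notin J),\qquad B_Je_j=-\frac{\sqrt d}{2m}\mathbf 1\quad(j\in J).$$
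Let $J$ be a uniformly random $d$-subset, independent of $\varphi$. Put $v=\mathbf 1/\sqrt{2m}$, $w=\mathbf 1_J/\sqrt d$ and $\sigma=d/\sqrt{2m}$. The columns outside $J$ are orthogonal to $v$, and those in $J$ are parallel to it. For $\sigma\le1$ it follows that
$$B_\emptyset^Tv=0,\qquad B_J^Tv=-\sigma w,\qquad B_Jw=-\sigma v,\qquad\|B_\emptyset\|,\|B_J\|\le2.\tag{5.1}$$

**Lemma 5.2.** *Let $c_0=1/120$ and $1\le d\le c_0\sqrt m$. For any procedure that reads at most $s\le c_0m/d$ rows and columns, the acceptance probabilities on $B_\emptyset$ and $B_J$ differ by at most $1/10$.*

*Proof.* We allow two stronger kinds of query. A column query $j$ returns $\varphi(j)$, or "absent" if $j\in J$. A slot query returns the index $j\notin J$ assigned to that slot, or "empty". A row is determined by at most $d$ slot queries. We may assume that the procedure is deterministic and never queries a column or slot already revealed.

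Consider a transcript that is possible for $B_\emptyset$, with $a$ revealed column–slot pairs and $b$ empty slots. Then $a+b\le sd\le c_0m$. In falling factorial notation, its probabilities under $B_\emptyset$ and $B_J$ are
$$\frac{(2m-a-b)_{m-a}}{(2m)_m}\qquad\text{and}\qquad\frac{(m-a)_d}{(m)_d}\cdot\frac{(2m-a-b)_{m-d-a}}{(2m)_{m-d}} .$$
The second divided by the first is
$$\prod_{i=0}^{d-1}\frac{1-a/(m-i)}{1-b/(m+d-i)} .$$
Each factor is nonnegative and at least $1-4((a-b)_++d)/m$. So the total variation distance between the transcripts is at most
$$\frac{4d}m\big(\mathbb E(a-b)_++d\big),$$
where the expectation refers to $B_\emptyset$.

Let $u$ be the current number of slot queries that found a column, minus the number that found none. Then $u\le a-b\le u+s$. When $u\ge0$, an unrevealed slot is occupied with probability $(m-a)/(2m-a-b)\le1/2$. Each slot query thus increases $u_+^2$ by at most one in conditional expectation. Hence $\mathbb Eu_+\le\sqrt{sd}\le\sqrt m$ at the end. The distance is at most $4d(s+\sqrt m+d)/m\le12c_0$. ∎

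**Theorem 5.3.** *Let $A$ be Hermitian with $\|A\|\le1$. Let a unit vector $u$ and a number $\mu\in[-1,1]$ be given, and put $\rho=\|Au-\mu u\|$.*

*(i) Two rounds of $s\le n$ rows each give an estimate $\hat\rho$ with $\mathbb E|\hat\rho-\rho|\le5\sqrt n/s$.*

*(ii) For $n$ above and $\tau>0$ below suitable absolute constants, telling $\rho=0$ from $\rho\ge\tau$ with probability $3/4$ takes $\Theta(\min\{n,\sqrt n/\tau\})$ rows. The lower bound holds for real positive semidefinite matrices whose two largest eigenvalues differ by at least $3/8$, with $(\mu,u)$ the leading eigenpair when $\rho=0$.*

*Proof.* (i) Apply Lemma 5.1 to $(A-\mu I)/2$, with $Q=u$ and $F=W$. The quantity $\hat\rho=2(W^*DW)^{1/2}$ is computable from the rows read. If $\rho=0$, then $\hat\rho=0$. Otherwise
$$\mathbb E|\hat\rho-\rho|\le\frac{\mathbb E|\hat\rho^2-\rho^2|}{\rho}\le\frac{2\sqrt{6n}}s .$$

(ii) The upper bound follows from (i) and Markov's inequality, or by reading all rows. For the lower bound take $m=\lfloor n/3\rfloor$ and $d=\lceil16\tau\sqrt{2m}\rceil$, so that $d\le c_0\sqrt m$. With $u=(v,0)$, $\mu=5/8$ and $B\in\{B_\emptyset,B_J\}$, let
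$$A=\frac12uu^T+\frac18I+\frac1{16}\begin{bmatrix}0&B\\B^T&0\end{bmatrix},$$
padded with zeros. The sum of the last two terms has spectrum in $[0,1/4]$. Hence $A\succeq0$, its largest eigenvalue lies in $[5/8,3/4]$, and the others are at most $1/4$. By (5.1), $\rho=0$ for $B_\emptyset$ and $\rho=\sigma/16\ge\tau$ for $B_J$. A row of $A$ is determined by one row or column of $B$. By Lemma 5.2, more than $c_0m/d$ rows are needed. ∎

Note that for $\tau\le n^{-1/2}$ a reliable check reads a constant fraction of the matrix in the worst case. Choosing different rows therefore cannot turn the inexpensive estimate of [9, §5.1] into a certificate for this class.

## 6. Related algorithms and lower bounds

Selecting rows from a reduced basis goes back at least to DEIM [4], and the methods closest to our setting are [9, 11]. When all of $AQ$ is available, refined Ritz vectors [10] and randomized Rayleigh–Ritz [18] address the instability of the standard extraction. Without a trial subspace, eigenvectors of symmetric matrices with bounded entries can be approximated from few columns [2, 14]. The additive error there is $\varepsilon n$, which gives no information for matrices of bounded norm unless $\varepsilon=O(1/n)$.

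The exponent $1-1/t$ is known from $t$-fold Forrelation, the problem of estimating one bilinear form that contains $t$ unknown sign vectors. Following [20], the lower bound was proved by Bansal and Sinha [1] and, for a variant, in [19]. The upper bound is in [3]. Montanaro and Shao [15] used Forrelation and layered matrices to prove lower bounds for functions of sparse matrices.

Those results do not give Theorem 3.4 directly, because our answer is promised to lie in a known subspace. A wrong candidate whose residual is spread over many rows is exposed by a few random rows. Moreover, the chain in Section 3 has only $t-1$ sign vectors. By [3], any one bilinear form in it can be estimated to constant accuracy from $O(m^{1-1/(t-1)})$ queries. The larger exponent comes from the search for the hidden support in Theorem 3.3.

Repeated random sparsification of iterates is the idea behind fast randomized iteration [12], and Algorithm 4.1 is a noisy power method in the sense of [8]. Lemma 5.1 is sampled matrix multiplication [6] with estimated probabilities. In Lemma 5.2, rare large entries cancel a small common shift, a device familiar from lower bounds for mean estimation [5].

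## 7. Interior eigenvalues of Hermitian matrices

Let $A$ be Hermitian with $\|A\|\le1$. Suppose that one eigenvalue has modulus at most $\gamma/2$ and all others have modulus at least $\gamma$, where $0<\gamma<1$. Then Assumption 2.1 holds with $f(z)=(1-z^2)/(1-\gamma^2/4)$. For fixed $\gamma$, Theorem 4.2 uses $O(\sqrt{nr}\log^{3/2}(r/\varepsilon))$ rows.

The matrices in Theorem 3.4 are not Hermitian, so one might hope that symmetry lowers the order $\sqrt{nr}$. The next result shows that it does not. For a null vector in the span, it also gives the exact dependence on the gap.

**Theorem 7.1.** *There is an absolute constant $c>0$ such that the following holds for $2\le r\le cn$ and $0<\gamma\le c$. Consider Hermitian matrices with $\|A\|\le1$ that have a simple eigenvalue $0$, with eigenvector $x\in\operatorname{span}(Q)$, and whose other eigenvalues have modulus at least $\gamma$. Finding $\hat x$ with $\angle(\hat x,x)<\pi/4$, with probability at least $3/4$, takes*
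$$\Theta\big(\min\{n,\sqrt{nr}/\gamma\}\big)$$
*rows. The algorithm attaining this bound finds $\operatorname{span}(x)$ exactly.*

*Proof.* For the lower bound take $m=\lfloor n/(3r)\rfloor$ and $d=\lceil5\gamma\sqrt{2m}\rceil$. Then $\sigma\ge5\gamma$, and $d\le c_0\sqrt m$ if $c$ is small. Let $A^+$ and $A^-$ be the matrix
$$\frac13\begin{bmatrix}\sigma(I-vv^T)&B\\B^T&-\sigma I\end{bmatrix}$$
with $B=B_\emptyset$ and $B=B_J$, respectively. Both have norm at most one.

By (5.1), $(v,0)$ is a null vector of $A^+$. The span of $(v,0)$ and $(0,w)$ is invariant under $A^-$, with eigenvalues $\sigma(-1\pm\sqrt5)/6$, whose moduli exceed $\sigma/5$. On the orthogonal complements of these invariant subspaces, both matrices have the form
$$\frac13\begin{bmatrix}\sigma I&B'\\B'^T&-\sigma I\end{bmatrix}.$$
The square of this matrix is at least $\sigma^2I/9$. Hence the matrices $A^{(i)}$ of Section 2, padded with an identity block, belong to the stated class. By Lemmas 5.2 and 2.3, at least $c_0rm/(7d)$ rows are needed. This is the claimed order.

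For the upper bound we maintain a subspace containing $x$, starting from $\operatorname{span}(Q)$. Suppose that it has dimension $k\ge2$ and orthonormal basis $Q'$, and put $W=AQ'$. Apply Lemma 5.1 with $s=\lceil7\sqrt{nk}/\gamma\rceil$, reading all of $A$ instead if $s>n$. Replace the subspace by $Q'\ker(DW)$, which still contains $x$.

To analyze this pass, take $F=W(W^*W)^\dagger$. Then $W^*F$ is an orthogonal projector of rank $k-1$, and $\|F\|_F^2\le(k-1)/\gamma^2$. By Lemma 5.1 and Markov's inequality, with probability at least $1/2$,
$$\|W^*DF-W^*F\|_F^2\le(k-1)/2 .$$
In that case the Eckart–Young theorem gives $\operatorname{rank}(DW)\ge\operatorname{rank}(W^*DF)\ge(k-1)/2$, so $k-1$ is at least halved.

Thus $k-1$ spends at most two passes in each dyadic interval, in expectation. Summing a geometric series, the expected number of rows read before $k=1$ is $O(\sqrt{nr}/\gamma)$. Stopping at four times this bound gives success probability at least $3/4$. ∎
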